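\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}
\newtheorem{proposition}[teo]{Proposition}
\newtheorem{corollary}[teo]{Corollary}
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[teo]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{An elementary proof of almost sure convergence for randomized relative localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns a gossip algorithm for relative localization in a connected sensor network, with zero initial state, constant gain in $(0,1)$, and edges activated independently and uniformly. Ravazzi, Frasca, Tempo, and Ishii showed that its time-averages converge almost surely to the least-squares solution. We give a short, self-contained proof, valid along every deterministic sequence of distinct times; some restriction on repeated times is necessary. The error is a sum of past disturbances, which decay geometrically with their age, and disturbances of equal age are orthogonal. The theorem then follows from Pythagoras' identity and the triangle inequality, with no ergodic theory and no martingale convergence. The same computation covers the averages that the sensors form with their own local clocks.
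\end{abstract}

\section{Introduction}

In relative localization, each node of a graph has an unknown position, and each edge carries a noisy measurement of the difference between the positions of its endpoints. The nodes wish to compute the least-squares estimate of the positions by communicating with their neighbors only. In the algorithm of~\cite{ECC}, one random edge is active at a time, and its endpoints adjust their estimates to fit its measurement better. When the measurements are inconsistent, the estimates never settle. The main result of Ravazzi, Frasca, Tempo, and Ishii~\cite[Theorem~3]{RFTI} is that their time-averages nevertheless converge, with probability one, to the least-squares solution. Our purpose is to prove this result by elementary means.

\subsection{State of the art}

Background on estimation from relative measurements can be found in~\cite{BH}. The argument in~\cite{RFTI} estimates a Lyapunov exponent, obtains an invariant distribution from a theorem on iterated random functions~\cite{DF}, applies the ergodic theorem to a stationary copy of the process, and couples this copy to the actual trajectory. The extension to subsequences is asserted in one sentence, although a subsequence of a stationary process need not be stationary. The later paper~\cite{TCNS} treats a general class of affine dynamics, averaged over all times or over randomly selected times, and applies the result to local clocks.

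The algorithm is also a stochastic gradient method with constant step for a least-squares problem. Mean-square analyses of averaged iterates are well developed in that setting, and we borrow from them the error recursion and its splitting into a transient and a noise part; see~\cite{DB}. The closest such work is that of Epperly, Goldshlager, and Webber~\cite{EGW} on the randomized Kaczmarz method, which includes the present dynamics with gain $1/2$. They bound the mean-square error of an average of consecutive iterates by computing multi-step conditional means, bounding second moments uniformly in time, and summing covariances. Their covariance estimate could also serve as the input to the last step of our proof.

\subsection{Contribution}

We prove the theorem of~\cite{RFTI}, for deterministic sequences of distinct times, from one inequality: the sum of the errors over \emph{any} $k$ distinct times has root mean square at most $C\sqrt{k}$. To obtain it, we sort past disturbances by age and observe that those of equal age are orthogonal. This replaces both the stationary process of~\cite{RFTI} and the separate moment and covariance estimates of~\cite{EGW}. It also applies to local clocks, whose sampling times depend on the activated edges.

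The individual tools are classical. The mean-square contraction in Lemma~\ref{lem:contraction} is the usual one for gossip averaging~\cite{BGPS}. Splitting a dependent sequence into orthogonal sequences indexed by a lag is a device from the theory of mixingales~\cite{McL}, which we use here with the direction of time reversed. Lemma~\ref{lem:squares} is Rajchman's method of passing through the perfect squares~\cite[Section~5.1]{Chung}. What we contribute is their combination into a short proof, and every step is proved below.

\subsection{Organization of the paper}

Section~\ref{sect:problem} sets up the estimation problem. The algorithm and the results are stated in Section~\ref{sect:results}, and the proofs are in Section~\ref{sect:analysis}. Section~\ref{sect:conclusion} contains some closing comments.

\section{The relative localization problem}\label{sect:problem}

Let $(\V,\E)$ be a finite connected graph with $m\geq1$ edges, each given an orientation. For an edge $(u,v)$ put $a_{(u,v)}=e_u-e_v$, where $e_u$ is the $u$-th coordinate vector of $\R^\V$. Let $A$ be the matrix with rows $a_e^\top$, $e\in\E$, and let $L=A^\top A$ be the Laplacian.\footnote{This sign of $A$ is the one that matches the update~\eqref{eq:x}, as in~\cite{TCNS}. The incidence matrix displayed in~\cite{RFTI} has the opposite sign.} The measurements form a vector $b\in\R^\E$, and the problem is to minimize $|Ax-b|$ over $x\in\R^\V$, where $|\cdot|$ is the Euclidean norm.

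Throughout, $b$ is fixed and arbitrary. If it is random and independent of the activated edges, our results apply conditionally on $b$. We write $H=\{y\in\R^\V:\1^\top y=0\}$ and recall a standard fact.

\begin{lemma}[Least-squares solution]\label{lem:LS}
There is $\lambda>0$ such that $|Ay|^2\geq\lambda|y|^2$ for all $y\in H$. The minimum-norm least-squares solution $x^\star=L^\dag A^\top b$ lies in $H$ and satisfies $A^\top(b-Ax^\star)=0$.
\end{lemma}

\begin{proof}
By connectivity, $\ker A=\R\1$. Hence $L$ is positive definite on $H$, and we take $\lambda$ to be its smallest eigenvalue there. Since $A^\top b\in H$, the normal equations $Lx=A^\top b$ have exactly one solution in $H$, namely $L^\dag A^\top b$. The other solutions differ from it by multiples of $\1$ and have larger norm.
\end{proof}

\section{The algorithm and the main results}\label{sect:results}

Fix a gain $\gamma\in(0,1)$, and let $\theta(0),\theta(1),\dots$ be independent and uniformly distributed on $\E$. The estimates start from $x(0)=0$. When $\theta(k)=(u,v)$, they are updated by
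\begin{equation}\label{eq:x}
\begin{split}
x_u(k+1)&=(1-\gamma)x_u(k)+\gamma x_v(k)+\gamma b_{(u,v)},\\
x_v(k+1)&=(1-\gamma)x_v(k)+\gamma x_u(k)-\gamma b_{(u,v)},
\end{split}
\end{equation}
and the other entries do not change. Each node $w$ also keeps a counter and a running average, both initially zero. They change only when $w$ is an endpoint of $\theta(k)$, in which case
\begin{equation}\label{eq:local}
\kappa_w(k+1)=\kappa_w(k)+1,\qquad
\widetilde x_w(k+1)=\frac{\kappa_w(k)\widetilde x_w(k)+x_w(k+1)}{\kappa_w(k+1)}.
\end{equation}
These assumptions are in force in all the statements below. The first one describes the mean of the estimates.

\begin{proposition}[Convergence of the mean]\label{prop:mean}
$\Exp[x(k)]\to x^\star$ as $k\to\infty$.
\end{proposition}

The second is the main theorem of~\cite{RFTI}.

\begin{teo}[Almost sure convergence of time-averages]\label{thm:main}
The dynamics~\eqref{eq:x} is ergodic, in the following sense: for every deterministic sequence $n_1,n_2,\dots$ of distinct nonnegative integers, with probability one,
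\[
\lim_{k\to\infty}\frac1k\sum_{\ell=1}^k x(n_\ell)=x^\star.
\]
\end{teo}

The statement in~\cite{RFTI} omits the word ``distinct'', while its proof refers to subsequences of the nonnegative integers. Theorem~\ref{thm:main} covers all such subsequences, taken in any order. The statement cannot hold for completely arbitrary sequences: if $n_\ell=0$ for all $\ell$, every average is $0$, whatever $x^\star$ is. Many repetitions can still be allowed, as Remark~\ref{rem:repeat} shows.

The last result concerns the averages that the nodes compute without a common clock. We derive it from the proof of the theorem, since the times at which a node is active are not deterministic.

\begin{corollary}[Local clocks]\label{cor:local}
With probability one, $\widetilde x(k)\to x^\star$ as $k\to\infty$.
\end{corollary}

\section{Analysis of the time-averages}\label{sect:analysis}

For a random vector $y$, write $\|y\|=(\Exp|y|^2)^{1/2}$. Call $y$ and $y'$ orthogonal if $\Exp[y^\top y']=0$.

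The update~\eqref{eq:x} adds $\gamma\big(b_{\theta(k)}-a_{\theta(k)}^\top x(k)\big)a_{\theta(k)}$ to $x(k)$. Thus the error $z(k)=x(k)-x^\star$ satisfies
\begin{equation}\label{eq:error}
z(k+1)=Q(k)z(k)+\xi(k),\qquad z(0)=-x^\star\in H,
\end{equation}
where
\[
Q(k)=I-\gamma\, a_{\theta(k)}a_{\theta(k)}^\top,\qquad
\xi(k)=\gamma\,(b-Ax^\star)_{\theta(k)}\,a_{\theta(k)}.
\]
Both $Q(k)$ and the disturbance $\xi(k)$ are functions of $\theta(k)$ alone. Moreover, $Q(k)$ maps $H$ into $H$, $\xi(k)$ lies in $H$, and by Lemma~\ref{lem:LS}
\[
\Exp[\xi(k)]=\frac{\gamma}{m}A^\top(b-Ax^\star)=0.
\]
Put $s=\|\xi(k)\|$, which is finite and does not depend on $k$.

\begin{lemma}[Contraction]\label{lem:contraction}
There is $q\in[0,1)$ such that $\|Q(k)y\|\leq q\|y\|$ for every $k$ and every random vector $y\in H$ independent of $\theta(k)$.
\end{lemma}

\begin{proof}
Since $|a_e|^2=2$, we have $|Q(k)y|^2=|y|^2-2\gamma(1-\gamma)(a_{\theta(k)}^\top y)^2$. For fixed $y\in H$, averaging over the $m$ edges gives
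\[
\Exp|Q(k)y|^2=|y|^2-\frac{2\gamma(1-\gamma)}{m}|Ay|^2
\leq\Big(1-\frac{2\gamma(1-\gamma)\lambda}{m}\Big)|y|^2.
\]
The factor in parentheses is therefore nonnegative, and it is less than $1$. Call it $q^2$, and integrate over $y$.
\end{proof}

Iterating~\eqref{eq:error}, we get
\begin{equation}\label{eq:expansion}
z(n)=t(n)+\sum_{h=0}^{n-1}d_h(n),
\end{equation}
where, with empty products equal to $I$,
\[
t(n)=Q(n-1)\cdots Q(0)\,z(0),\qquad
d_h(n)=Q(n-1)\cdots Q(n-h)\,\xi(n-h-1).
\]
Here $t(n)$ is the transient, and $d_h(n)$ is what remains at time $n$ of the disturbance of \emph{age} $h$. In these products each matrix is independent of the vector on its right, so Lemma~\ref{lem:contraction} gives
\begin{equation}\label{eq:decay}
\|t(n)\|\leq q^n|x^\star|,\qquad \|d_h(n)\|\leq q^hs.
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}[Sums over arbitrary times]\label{lem:sum}
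Let $C=(|x^\star|+s)/(1-q)$. For every set $F$ of $k\geq1$ nonnegative integers,
\[
\Big\|\sum_{n\in F}z(n)\Big\|\leq C\sqrt k.
\]
\end{lemma}

\begin{proof}
Terms of equal age are orthogonal. Indeed, let $h<n<n'$ and $j=n-h-1$. The matrices in $d_h(n)$, and the whole of $d_h(n')$, involve only edges activated after time $j$. Hence $d_h(n)^\top d_h(n')=\xi(j)^\top y$ with $y$ independent of $\xi(j)$, and this product has mean zero.

Now sum~\eqref{eq:expansion} over $F$ and group the terms by age. By the triangle inequality across ages, Pythagoras' identity within each age, and~\eqref{eq:decay},
\begin{equation}\label{eq:key}
\Big\|\sum_{n\in F}z(n)\Big\|
\leq\sum_{n\in F}\|t(n)\|+\sum_{h\geq0}\Big\|\sum_{n\in F,\,n>h}d_h(n)\Big\|
\leq\frac{|x^\star|+s\sqrt k}{1-q}\leq C\sqrt k,
\end{equation}
as claimed.
\end{proof}

It remains to pass from the mean square to individual trajectories.

\begin{lemma}[Rajchman's argument]\label{lem:squares}
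Let $y_1,y_2,\dots$ be random vectors with partial sums $S_k$. If, for some constant $C$, $\|y_k\|\leq C$ and $\|S_k\|\leq C\sqrt k$ for all $k$, then $S_k/k\to0$ with probability one.
\end{lemma}

\begin{proof}
Let $R_j=|S_{j^2}|+|y_{j^2+1}|+\dots+|y_{j^2+2j}|$, so that $\|R_j\|\leq3Cj$. Then
\[
\Exp\sum_{j\geq1}(R_j/j^2)^2\leq9C^2\sum_{j\geq1}j^{-2}<\infty,
\]
and hence $R_j/j^2\to0$ with probability one. Finally, $|S_k|/k\leq R_j/j^2$ whenever $j^2\leq k<(j+1)^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
Each $d_h(n)$ has mean zero, because $\xi(n-h-1)$ is centered and independent of the matrices in front of it. Thus $|\Exp[z(n)]|=|\Exp[t(n)]|\leq q^n|x^\star|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $y_\ell=z(n_\ell)$. Lemma~\ref{lem:sum}, with $F=\{n_k\}$ and with $F=\{n_1,\dots,n_k\}$, gives the two hypotheses of Lemma~\ref{lem:squares}.
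\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Fix a node $u$. For $n\geq1$, let $\omega(n)$ be $1$ if $u$ is an endpoint of $\theta(n-1)$, and $0$ otherwise. By~\eqref{eq:local},
\begin{equation}\label{eq:ratio}
\kappa_u(k)=\sum_{n=1}^k\omega(n),\qquad
\kappa_u(k)\big(\widetilde x_u(k)-x^\star_u\big)=\sum_{n=1}^k\omega(n)z_u(n).
\end{equation}
Multiply the $u$-th entry of~\eqref{eq:expansion} by $\omega(n)$. The resulting terms still obey~\eqref{eq:decay}, and those of equal age $h$ are still orthogonal. For $h\geq1$, the factors $\omega(n)$ and $\omega(n')$ involve only edges activated after time $j=n-h-1$, so the argument in Lemma~\ref{lem:sum} is unchanged. For $h=0$, the terms are $\omega(n)\xi_u(n-1)=\xi_u(n-1)$, which are independent and centered.

Therefore~\eqref{eq:key} holds with $\omega(n)z_u(n)$ in place of $z(n)$, for sets $F$ of positive integers. By Lemma~\ref{lem:squares}, the last sum in~\eqref{eq:ratio} is $o(k)$ with probability one. The same lemma, applied to the independent centered variables $\omega(n)-\deg(u)/m$, gives $\kappa_u(k)/k\to\deg(u)/m>0$ with probability one. The claim follows by division.
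\end{proof}

The proofs are now complete. We add two complements, neither of which was needed above.

\begin{remark}[Repeated times]\label{rem:repeat}
Theorem~\ref{thm:main} remains true for a deterministic sequence in which no integer occurs more than $M_k=O(k^{1-\eps})$ times among the first $k$ terms, for some $\eps\in(0,1]$. To see this, split these terms into at most $M_k$ sets of distinct integers. Lemma~\ref{lem:sum} and the Cauchy--Schwarz inequality show that $S_k=\sum_{\ell\leq k}z(n_\ell)$ satisfies $\|S_k\|\leq C\sqrt{M_kk}=O(k^{1-\eps/2})$. Fix an integer $p\geq2/\eps$ and put
\[
R_j=|S_{j^p}|+\sum_{j^p<\ell<(j+1)^p}|z(n_\ell)|.
\]
Then $\|R_j\|=O(j^{p-1})$, so $R_j/j^p\to0$ with probability one, as in Lemma~\ref{lem:squares}. For $j^p\leq k<(j+1)^p$ we have $|S_k|/k\leq R_j/j^p$.
\end{remark}

\begin{remark}[The invariant distribution]\label{rem:law}
The expansion~\eqref{eq:expansion} also recovers the limit law constructed in~\cite{RFTI}, through the time reversal used there and in~\cite{DF}. By Lemma~\ref{lem:contraction}, the series
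\[
z_\infty=\sum_{h\geq0}Q(0)\cdots Q(h-1)\,\xi(h)
\]
converges in mean square, and its mean is zero. Reversing the order of $\theta(0),\dots,\theta(n-1)$ shows that the sum of its first $n$ terms has the law of $z(n)-t(n)$. Since $\|t(n)\|\to0$ for any initial state in $H$, from any such state $x(n)$ converges in distribution to $x_\infty=x^\star+z_\infty$, and $\Exp[x_\infty]=x^\star$.

The law of $x_\infty$ is invariant, because $z_\infty=Q(0)z_\infty'+\xi(0)$ with $z_\infty'$ a copy of $z_\infty$ independent of $\theta(0)$. It is the only invariant law on $H$: a chain started from an invariant law keeps that law, and by dominated convergence it also tends in distribution to $x_\infty$.
\end{remark}

\section{Concluding remarks}\label{sect:conclusion}

We have derived the almost sure convergence of the time-averages from three properties of the error recursion: its steps are independent, its linear part contracts in mean square, and its disturbances are centered with bounded variance. For Theorem~\ref{thm:main}, the graph serves only to verify these properties, so the proof can be reused for other affine network dynamics that have them. Independence of the activations is used in both Lemma~\ref{lem:contraction} and Lemma~\ref{lem:sum}, and correlated schedules would require a further argument.

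\end{document}
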